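\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1.3in, bottom=1.3in, left=1.1in, right=1.1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Robust and Efficient Posteriors Calibrated Uniformly over All Distributions, and the Critical Dimension $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A posterior for a $p$-dimensional parameter can be obtained by placing a nonparametric prior on the data distribution $P$ and reporting the posterior of a functional $T(P)$. Wu and Hooker proposed this construction, with the minimum Hellinger distance functional, as a way to combine robustness with efficiency. We ask whether $T$ can be chosen so that the Bernstein--von Mises theorem holds uniformly over \emph{all} $P$, with no smoothness or moment assumptions. We construct such a functional for the Dirichlet process prior by averaging Hellinger projections of subsamples. It is Fisher consistent, attains the Cram\'er--Rao bound, and is Lipschitz in Hellinger distance. The result covers smooth compact families of fixed dimension, and sub-Gaussian exponential families when $p^2/n\to0$. We then show that $p^2/n\to0$ is necessary, already for a normal mean, whichever Fisher consistent functional is used. In that model the best uniform error for a linear contrast is of exact order $\min\{1,n^{-1/2}+p^{1/2}n^{-3/4}\}$. The lower bound also applies to histogram priors and kernel density estimates. For unrestricted estimators the exact order is $\min\{1,n^{-1/2}+p^{1/2}n^{-1}\}$.
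\end{abstract}

\section{Introduction}

This paper studies when a Bayesian analysis can be efficient, robust, and correctly calibrated whatever distribution generated the data. Robust methods are used because the source of unusual observations is unknown. Their guarantees should therefore not require those observations to have moments or a smooth density.

Suppose that $X_1,\dots,X_n$ are i.i.d.\ from $P$ and that we propose a family $\{P_\theta:\theta\in\Theta\subset\R^p\}$. Beran \cite{Beran} showed that minimizing the Hellinger distance between the family and a kernel density estimate is both robust and efficient; see \cite{TB,Lindsay} for multivariate data and other disparities. Wu and Hooker \cite{WH} obtained two Bayesian versions by applying Beran's functional to a posterior mean density (MHB) and to posterior draws of the density (BMH). Their Bernstein--von Mises (BvM) theorem concerns univariate data, a histogram prior, and one fixed H\"older density bounded away from zero and infinity.

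BMH is a genuine posterior for a quantity $T(P)$ that remains defined when the family is wrong. One might hope that its credible intervals are valid uniformly in $P$. This fails for the mean \cite{BS}, and Section 2 shows that it fails for Beran's functional under every prior. We therefore treat the functional as something to be chosen, subject to \emph{Fisher consistency}, $T(P_\theta)=\theta$. There are three main results.

First, we construct a Fisher consistent functional, not depending on $n$, whose Dirichlet process posterior satisfies a BvM theorem uniformly over all $P$ and is efficient at the model. For the mean parameter of a sub-Gaussian exponential family, the error of the normal approximation is $O(p/\sqrt n+n^{-1/4})$ for every linear contrast. The sensitivity to contamination does not depend on $p$.

Second, in the normal location model no Fisher consistent functional has a uniform BvM theorem unless $p^2/n\to0$. We also find the best possible rate beyond this threshold. The lower bound covers Dirichlet processes, histograms with deterministic bins, and kernel estimates with deterministic bandwidth, so no choice of disparity avoids it.

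Third, the threshold is not a limit on the information in the data. A $U$-statistic estimates our functional efficiently, and is uniformly asymptotically normal, whenever $p/n\to0$.

Several other robust posteriors are available. Disparity posteriors \cite{HV} and $\rho$-posteriors \cite{BB,KA} replace the likelihood and can retain efficiency, and the latter satisfy risk bounds for arbitrary $P$. M-posteriors are asymptotically normal in fixed dimension \cite{MAR}. Posteriors based on the Dirichlet process are calibrated at a fixed $P$ under moment conditions \cite{LHW,RV}. Minsker and Ndaoud \cite{MN} and Minsker \cite{Minsker} give robust and efficient estimators of a univariate mean. These results do not give calibration uniformly over all $P$, and we know of no earlier lower bound of the present kind. The condition $p^2/n\to0$ is familiar from nonlinear likelihood equations \cite{Portnoy}. Here it has a different cause, since the likelihood equation for a normal mean is linear.

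Our construction borrows two ideas. One is to reweight a sample until its second moments are bounded, which comes from high-dimensional robust estimation \cite{DK,ZJS} and builds on the robustness of minimum distance functionals \cite{DL}. The other is to smooth a statistic by averaging over subsamples \cite{BY,Minsker}. Our main lower bound iterates the posterior and follows the resulting genealogy, as in coalescent theory \cite{Kingman}. Koltchinskii \cite{Kol} uses similar bootstrap chains to reduce bias.

Section 2 defines the functional and gives models to which it applies. Efficiency and the BvM theorem are established in Section 3, and robustness in Section 4. Section 5 identifies the critical dimension, and Section 6 discusses the scope of the results.

\section{A Subsampled Minimum Hellinger Distance Functional}

Observations take values in a Polish space $\mathcal X$. We write $Pg=\int g\,dP$, $\Pn$ for the empirical distribution, and $h(P,Q)=\{\int(\sqrt{dP}-\sqrt{dQ})^2\}^{1/2}$. For a random vector $Z$, let $\|Z\|_2=(E\|Z\|^2)^{1/2}$. The letters $u,v$ always denote unit vectors, and $\lesssim$ hides only absolute constants.

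We first explain why Beran's functional $T_H(P)=\arg\min_\theta h(P,P_\theta)$ must be changed. Take $P_\theta=N(\theta,1)$, $|\theta|\le1$, and $P=(1-\epsilon)P_0+\epsilon P_1$ with $0<\epsilon<1$. The affinity between $P$ and $P_\theta$ has positive derivative at $\theta=0$, so $T_H(P)\ne0$. Replace $P_1$ in this mixture by the empirical distribution of $N$ draws from it. The value of $T_H$ becomes $0$, because atoms contribute nothing to the affinity. As $N\to\infty$, the average law of $n$ observations from the new mixture tends to $P^n$ in total variation. Every estimator of $T_H$ therefore has worst-case mean absolute error at least $|T_H(P)|/2$, for every $n$. This is an instance of the phenomenon studied in \cite{Donoho}.

\subsection{Construction}

Fix a measurable map $\phi$ from $\mathcal X$ to a separable Hilbert space $\mathbb H$, and an integer $m\ge1$. The following conditions concern only the proposed family, and are verified in Section 2.3.
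\begin{description}
\item[A1] There is a differentiable $F:\mathbb H\to\R^p$ with $F(P_\theta\phi)=\theta$ for all $\theta$, such that $\|F'(y)\|\le L$ and $\|F'(y)-F'(y')\|\le L\|y-y'\|$ in operator norm.
\item[A2] For every $\theta$: (i) $P_\theta(\|\phi\|>r)\le(2r)^{-4}$ for $r\ge\sqrt m$; (ii) $\sup_u\sum_{i=1}^m\ip{u}{\phi(X_i)}^2\le m$ with $P_\theta$-probability at least $1-m^{-1/2}$; (iii) either $P_\theta$ has no atoms or $m=1$.
\end{description}

Put $r_j=2^j\sqrt m$. Let $G_0=\{\|\phi\|\le r_0\}$ and $G_j=\{r_{j-1}<\|\phi\|\le r_j\}$ for $j\ge1$, and let $\phi_j=\phi 1_{G_j}$. For a set $S\subset\mathcal X$ with at most $m$ elements, let $\pi=\pi_S$ be the Euclidean projection onto the closed convex set
\[
C_S=\Big\{z\in\R^S:\ \sum_{x\in S}z_x^2\ip{u}{\phi_0(x)}^2\le m\ \text{ for all }u\Big\}.
\]
If $z\ge0$ is identified with the measure $(3/m)\sum z_x^2\delta_x$, then $\pi$ is the minimum Hellinger distance projection onto measures under which $\phi_0$ has second moment at most $3$ in every direction. With $U$ uniform on $[0,1]^S$, define three kernels,
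\[
k^A(S)=\frac3m E\sum_{x\in S}\pi(U)_x^2\,\phi_0(x),\qquad
k^B(S)=\frac1m\sum_{x\in S}\phi_0(x),\qquad
k^\beta(S)=E\|U-\pi(U)\|.
\]
These are a robust mean, the ordinary mean, and the size of the correction.

Let $S_\ell=\{X_1,\dots,X_\ell\}$ for i.i.d.\ draws from $P$. This is a set, so repeated values count once. For a kernel $k$ write $\bar k(P)=Ek(S_m)$. Define functionals of $P$ by
\[
A=\bar k^A,\qquad D_0=\bar k^B-\bar k^A,\qquad \beta_0=\bar k^\beta,\qquad
D_j=P\phi_j,\qquad\beta_j=r_j^4P(G_j)\quad(j\ge1).
\]
Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Our functional is
\begin{equation}\label{eq:T}
T(P)=F(M(P)),\qquad M=A+\sum_{j\ge0}\chi(\beta_j)D_j .
\end{equation}
Thus we start from a robust mean and restore each remaining piece of $P\phi$ if it is of a size that the family allows. We write $M_0=A+\chi(\beta_0)D_0$ and $M_j=\chi(\beta_j)D_j$ for $j\ge1$. The series converges because
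\begin{equation}\label{eq:shell}
\|D_j\|\le r_j^{-3}\beta_j,\qquad\|M_j\|\le2r_j^{-3}\qquad(j\ge1).
\end{equation}

\subsection{Influence Function and Fisher Consistency}

For a bounded kernel $k$ with values in a Hilbert space, let $s(k)=s_P(k)$ be the least $s$ such that
\[
\|k(S_\ell)-k(S_{\ell-1})\|_2\le s/\sqrt{m\ell},\qquad1\le\ell\le m .
\]
Write the Hoeffding decomposition as $k(S_m)=\sum_{\Gamma\subset\{1,\dots,m\}}k_{|\Gamma|}(X_\Gamma)$, and let $\sigma_c=\|k_c(X_1,\dots,X_c)\|_2$. The influence function of $\bar k$ is
\[
\psi^k(x)=mk_1(x)=m\{Ek(S_{m-1}\cup\{x\})-\bar k(P)\}.
\]
The Efron--Stein inequality gives
\begin{equation}\label{eq:ES}
\|k(S_m)-\bar k(P)\|_2^2=\sum_{c\ge1}\binom mc\sigma_c^2\le\frac{s(k)^2}{m},
\qquad\text{and hence}\qquad P\|\psi^k\|^2\le s(k)^2 .
\end{equation}

\begin{Lemma}\label{lem:stab}
For every $P$ and $u$, we have $\beta_0\le\sqrt m$ and
\begin{gather*}
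s(\ip u{k^A})\lesssim1,\qquad s(\ip u{k^B})\lesssim1+\beta_0,\qquad s(k^A)+s(k^B)+s(k^\beta)\lesssim\sqrt m,\\
\|D_0\|\lesssim(1+\beta_0)^2/\sqrt m .
\end{gather*}
The influence functions of the three kernels satisfy $\|\psi^A\|+\|\psi^B\|\lesssim\sqrt m$ and $|\psi^\beta|\lesssim m$ everywhere.
\end{Lemma}

\begin{proof}
Fix $S$ and let $g(z)=(3/m)\sum_x\pi(z)_x^2\ip u{\phi_0(x)}$. The map $\pi$ is $1$-Lipschitz and takes values in $C_S$. Factoring the difference of squares and using Cauchy--Schwarz shows that $g$ is $6/\sqrt m$-Lipschitz.

The set $C_S$ is closed under setting a coordinate to zero, and its section $\{z_x=0\}$ is $C_{S\setminus\{x\}}$. Setting $z_x=0$ before projecting is therefore the same as deleting $x$. With $\Delta_xk=k(S)-k(S\setminus\{x\})$, integration in the $x$ coordinate gives $\ip u{\Delta_xk^A}=E[(1-U_x)\partial_xg(U)]$. The same argument applies to the $1$-Lipschitz function $\|z-\pi(z)\|$. Hence
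\begin{equation}\label{eq:l2}
\sum_{x\in S}\ip u{\Delta_xk^A}^2\le E\|\nabla g(U)\|^2\le\frac{36}m,\qquad\sum_{x\in S}(\Delta_xk^\beta)^2\le1 .
\end{equation}
In particular $\|\Delta_xk^A\|\le6/\sqrt m$ and $|\Delta_xk^\beta|\le1$, while clearly $\|\Delta_xk^B\|\le1/\sqrt m$. These inequalities give the bounds on $s(k^A)$, $s(k^B)$ and the influence functions.

Deleting a repeated observation leaves $S_\ell$ unchanged. By exchangeability,
\[
\|k(S_\ell)-k(S_{\ell-1})\|_2^2\le\ell^{-1}E\sum_{x\in S_\ell}\|\Delta_xk(S_\ell)\|^2 .
\]
With (\ref{eq:l2}) this bounds $s(\ip u{k^A})$ and $s(k^\beta)$. It also gives $s(\ip u{k^B})^2\le m^{-1}E\sum_{x\in S_m}\ip u{\phi_0(x)}^2$.

Now take $S=S_m$ and put $\delta=\|U-\pi(U)\|$. Then $E\delta=\beta_0$, and $\delta\le\sqrt m$ because $0\in C_S$. The Poincar\'e inequality on the cube bounds the variance of $\delta$ given $S_m$ by $1$, and (\ref{eq:ES}) bounds the variance of its conditional mean by $1$. Thus $E\delta^2\le\beta_0^2+2$. Since $\|\phi_0\|\le\sqrt m$ and $\pi(U)\in C_S$,
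\[
\Big(\sum_xU_x^2\ip u{\phi_0(x)}^2\Big)^{1/2}\le\sqrt m\,(1+\delta).
\]
Using $EU_x^2=1/3$, we obtain $s(\ip u{k^B})^2\le3E(1+\delta)^2$ and
\[
\ip u{D_0}=\frac3mE\sum_x\{U_x-\pi(U)_x\}\{U_x+\pi(U)_x\}\ip u{\phi_0(x)}\le\frac3{\sqrt m}E\{\delta(2+\delta)\}.\qedhere
\]
\end{proof}

The influence function of $M$ at $P$ is $\Psi=\sum_{j\ge0}\Psi_j$, where
\begin{align*}
\Psi_0&=\psi^A+\chi(\beta_0)(\psi^B-\psi^A)+\chi'(\beta_0)\,\psi^\beta D_0,\\
\Psi_j&=\chi(\beta_j)(\phi_j-P\phi_j)+\chi'(\beta_j)\,r_j^4\{1_{G_j}-P(G_j)\}D_j\qquad(j\ge1).
\end{align*}
Each term has mean zero. The influence function of $T$ is $\tilde T_P=F'(M(P))\Psi$, and we put $V(P,v)=P\ip v{\tilde T_P}^2$.

\begin{Theorem}\label{thm:IF}
Suppose that A1 and A2 hold.
\begin{itemize}
\item[1.] For every $P$, $u$ and $v$, we have $V(P,v)\lesssim L^2$ and
\[
\sup_x\|\Psi_j(x)\|\lesssim r_j\ \ (j\ge0),\qquad P\ip u{\Psi_0}^2\lesssim1,\qquad P\|\Psi_j\|\lesssim r_j^{-3},\ \ P\|\Psi_j\|^2\lesssim r_j^{-2}\ \ (j\ge1).
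\]
\item[2.] For any $P,Q$ and $P_t=(1-t)P+tQ$, we have $\frac{d}{dt}M_j(P_t)=\int\Psi_j\,d(Q-P)$, with $\Psi_j$ computed at $P_t$.
\item[3.] For every $\theta$, $T(P_\theta)=\theta$ and $\tilde T_{P_\theta}=F'(P_\theta\phi)(\phi-P_\theta\phi)$.
\end{itemize}
\end{Theorem}

\begin{proof}
Part 1: Both $\chi(\beta_j)$ and $\chi'(\beta_j)$ vanish unless $\beta_j\le2$. The bounds for $\Psi_0$ then follow from Lemma \ref{lem:stab} and (\ref{eq:ES}). For $j\ge1$ and $\beta_j\le2$, we have $P(G_j)\le2r_j^{-4}$, and (\ref{eq:shell}) gives $\|\Psi_j\|\lesssim r_j\{1_{G_j}+P(G_j)\}$. The bound for $V$ follows by summing over $j$.

Part 2: The function $\bar k(P_t)$ is a polynomial in $t$ with derivative $\int\psi^k\,d(Q-P)$, and $D_j,\beta_j$ are linear in $P$ for $j\ge1$. Apply the chain rule.

Part 3: At $P_\theta$, A2(i) gives $\beta_j\le1$ for $j\ge1$. On the event in A2(ii) we have $[0,1]^{S_m}\subset C_{S_m}$, so $k^\beta(S_m)=0$. Otherwise $k^\beta\le\sqrt m$, and hence $\beta_0\le1$. Thus $\chi(\beta_j)=1$ and $\chi'(\beta_j)=0$ for all $j$. By A2(iii), $\bar k^B=P_\theta\phi_0$ and $\psi^B=\phi_0-P_\theta\phi_0$. It follows that $M=P_\theta\phi$ and $\Psi=\phi-P_\theta\phi$.
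\end{proof}

\subsection{Parametric Families}

By Theorem \ref{thm:IF}, $T$ has the same influence function at the model as the classical estimator $F(\Pn\phi)$. The next lemma gives two settings in which this attains the inverse Fisher information $I(\theta)^{-1}$.

\begin{Lemma}\label{lem:models}
(a) Suppose that each $P_\theta$ is nonatomic, that $\theta=P_\theta t$ for a statistic $t:\mathcal X\to\R^p$, and that $P_\theta\exp(\ip vt^2/K^2)\le2$ for all $\theta$ and $v$. Then A1 and A2 hold for every $m$, with $F$ linear and $L^2=2K^2(4+3p/m)$. In a regular exponential family with sufficient statistic $t$, $V(P_\theta,v)=v^\top I(\theta)^{-1}v$.

(b) Let $\Theta$ be a compact subset of a bounded open set $O\subset\R^p$ with smooth boundary, and let $f_\vartheta$, $\vartheta\in\bar O$, be positive densities of distinct distributions. Suppose that $\vartheta\mapsto\log f_\vartheta(x)$ is continuous on $\bar O$ and lies in the Sobolev space $H^q(O)$, $q>3+p/2$, with $\sup_{\theta\in\Theta}P_\theta\|\log f_\cdot\|_{H^q}^4<\infty$. Suppose also that $I(\theta)=-P_\theta\nabla^2\log f_\theta$ is nonsingular on $\Theta$. Then A1 and A2 hold with $m=1$ and some finite $L$, and $V(P_\theta,v)=v^\top I(\theta)^{-1}v$.
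\end{Lemma}

\begin{proof}
(a) Take $\phi=t/L$ and $F(y)=Ly$. The unit sphere has a $1/4$-net of size at most $9^p\le e^{3p}$, on which any nonnegative quadratic form reaches at least half its maximum. By Markov's inequality,
\[
P_\theta\Big(\sup_v\sum_{i=1}^\ell\ip v{t(X_i)}^2>2K^2\lambda\Big)\le2^\ell e^{3p-\lambda}.
\]
Taking $\ell=m$ and $\lambda=4m+3p$ gives A2(ii). Taking $\ell=1$ and $\lambda=r^2(4+3p/m)$ gives $P_\theta(\|\phi\|>r)\le2e^{-4r^2}\le(2r)^{-4}$ for $r\ge\sqrt m$. Finally $\tilde T_{P_\theta}=t-\theta$, whose covariance in an exponential family is $I(\theta)^{-1}$.

(b) Take $\mathbb H=H^q(O)$ and $\phi(x)=c\log f_\cdot(x)$, with $c>0$ so small that $P_\theta\|\phi\|^4\le1/16$ for all $\theta$. Then A2 holds. By Scheff\'e's lemma and the moment bound, $y_\theta=P_\theta\phi$ is continuous in $\theta$, so $\{y_\theta\}$ is compact. As a function on $\bar O$, $y_\theta$ has unique maximizer $\theta$, with Hessian $-cI(\theta)$ there.

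Since $\mathbb H$ embeds continuously in $C^3(\bar O)$, the implicit function theorem shows that $y\mapsto\arg\max y$ has two bounded continuous derivatives near each $y_\theta$. Cover $\{y_\theta\}$ by finitely many open balls $B(y_i,\eta_i)$ such that this holds on $B(y_i,2\eta_i)$. Then
\[
F(y)=\Big[1-\prod_i\{1-\chi(\|y-y_i\|^2/\eta_i^2)\}\Big]\arg\max y,
\]
extended by zero, satisfies A1. Implicit differentiation gives $F'(y_\theta)y=\{cI(\theta)\}^{-1}\nabla y(\theta)$, so $\tilde T_{P_\theta}=I(\theta)^{-1}\nabla\log f_\theta$.
\end{proof}

In (a), the choice $m=p$ makes $L$ independent of the dimension. The family $N(\theta,I_p)$, $\|\theta\|\le1$, satisfies (a) with $t(x)=x$ and $K=3$.

\subsection{Prior on Distributions}

We use a Dirichlet process prior whose base measure has total mass $a$. A posterior draw can be written as
\begin{equation}\label{eq:DP}
P^*=(1-\xi)P_W+\xi Q,\qquad P_W=\sum_{i=1}^nW_i\delta_{X_i}.
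\end{equation}
Here $W\sim\mathrm{Dirichlet}(1,\dots,1)$, $\xi\sim\mathrm{Beta}(a,n)$ and the prior draw $Q$ are independent of each other and of the data \cite[Chapter 4]{GV}. We allow $a=0$, the Bayesian bootstrap. As in BMH, the posterior for $\theta$ is the conditional law of $T(P^*)$ given $\mathbb X_n=(X_1,\dots,X_n)$.

\section{Efficiency}

\subsection{Uniform Asymptotic Linearity}

The main difficulty is that a subsample drawn from $\Pn$ or $P_W$ contains about $m^2/n$ ties. The stability established in Lemma \ref{lem:stab} limits the cost of each tie to order $s(k)/m$.

\begin{Lemma}\label{lem:kernel}
Let $w$ be a fixed probability vector, $|w|^2=\sum w_i^2$, and $P_w=\sum w_i\delta_{X_i}$. For every $P$ and every bounded kernel $k$,
\[
\|\bar k(P_w)-\bar k(P)-P_w\psi^k\|_2\le3s(k)\,m|w|^2 .
\]
If $m\le n$ and $\mathbb U_nk$ is the $U$-statistic with kernel $k(\{x_1,\dots,x_m\})$, then
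\[
\|\mathbb U_nk-\bar k(P)-\Pn\psi^k\|_2\le s(k)\sqrt m/n .
\]
\end{Lemma}

\begin{proof}
Write $s=s(k)$. Draw $m$ indices independently from $w$, and let $\mathcal I$ be the set of values drawn. Then $\bar k(P_w)=E_{\mathcal I}\,k(\{X_i:i\in\mathcal I\})$. For fixed $\mathcal I$, the sum $\sum_{\Gamma\subset\mathcal I}k_{|\Gamma|}(X_\Gamma)$ is the conditional expectation of $k$ after adding $m-|\mathcal I|$ new draws from $P$. Therefore
\[
\Big\|k(\{X_i:i\in\mathcal I\})-\sum_{\Gamma\subset\mathcal I}k_{|\Gamma|}(X_\Gamma)\Big\|_2\le\sum_{\ell=|\mathcal I|+1}^m\frac s{\sqrt{m\ell}}\le\frac{2s(m-|\mathcal I|)}m .
\]
Since $E(m-|\mathcal I|)\le\binom m2|w|^2$, the variable $\bar k(P_w)$ is within $sm|w|^2$ in $\|\cdot\|_2$ of the orthogonal sum $\sum_\Gamma\gamma_\Gamma k_{|\Gamma|}(X_\Gamma)$, where $\gamma_\Gamma=\Pr(\Gamma\subset\mathcal I)$.

The empty set contributes $\bar k(P)$. For singletons, $0\le mw_i-\gamma_{\{i\}}\le m^2w_i^2/2$ and $\sigma_1\le s/m$. Their contribution is thus within $sm|w|^2/2$ of $P_w\psi^k$. For $|\Gamma|=c\ge2$, we have $\gamma_\Gamma\le c!\binom mc\prod_{i\in\Gamma}w_i$ and also $\sum_{|\Gamma|=c}\gamma_\Gamma\le\binom mc$. Hence
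\[
\sum_{|\Gamma|=c}\gamma_\Gamma^2\le\binom mc\min(1,m|w|^2)^c\le\binom mc(m|w|^2)^2 .
\]
By (\ref{eq:ES}), these terms together have norm at most $s\sqrt m|w|^2$. This proves the first claim. For the second, the squared norm equals $\sum_{c\ge2}\binom mc^2\binom nc^{-1}\sigma_c^2\le(m/n)^2s^2/m$.
\end{proof}

Let $M_n^U$ be obtained from $M(\Pn)$ by replacing $\bar k^A(\Pn)$, $\bar k^B(\Pn)$ and $\bar k^\beta(\Pn)$ by the corresponding $U$-statistics. It will be used in Section 5.

\begin{Lemma}\label{lem:lin}
Suppose that A1 holds, and let $P$ be arbitrary. If $m^2\le n$ and $\hat P$ is $\Pn$ or $P_W$, then $E\|T(\hat P)-T(P)\|\lesssim L\sqrt{m/n}$ and
\[
E|\ip v{T(\hat P)-T(P)-\hat P\tilde T_P}|\lesssim L(m/n+n^{-3/4}).
\]
If $m\le n$ and $F$ is linear, then $E|\ip v{F(M_n^U)-T(P)-\Pn\tilde T_P}|\lesssim L(\sqrt m/n+n^{-3/4})$.
\end{Lemma}

\begin{proof}
Hats denote estimated quantities. Put $\tau=m/n$ in the first case. In the second, put $\tau=\sqrt m/n$ and $\hat P=\Pn$. In both cases $\sqrt m/n\le\tau\le n^{-1/2}$. The Dirichlet weights satisfy $E|W|^2\le2/n$ and $E|W|^4\le24/n^2$. By Lemma \ref{lem:kernel} and (\ref{eq:ES}), the estimate of each $\bar k(P)$ has error $O(s(k)/\sqrt n)$ in $\|\cdot\|_2$, and this error is within $O(s(k)\tau)$ of $\hat P\psi^k$.

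For all $\beta,\hat\beta\ge0$,
\begin{equation}\label{eq:chi}
|\chi(\hat\beta)-\chi(\beta)|\lesssim\frac{|\hat\beta-\beta|}{1+\beta},\qquad
|\chi(\hat\beta)-\chi(\beta)-\chi'(\beta)(\hat\beta-\beta)|\lesssim\frac{(\hat\beta-\beta)^2}{(1+\beta)^2}.
\end{equation}
For $\beta\le3$ this is Taylor's theorem. For $\beta>3$, both left sides vanish unless $|\hat\beta-\beta|\ge(1+\beta)/4$. The remainder after linearizing $\chi(\beta_j)D_j$ in $(\beta_j,D_j)$ is
\[
R_j=\{\chi(\hat\beta_j)-\chi(\beta_j)\}(\hat D_j-D_j)+\{\chi(\hat\beta_j)-\chi(\beta_j)-\chi'(\beta_j)(\hat\beta_j-\beta_j)\}D_j .
\]

Consider $j=0$. Lemma \ref{lem:stab} gives $\|\hat\beta_0-\beta_0\|_2\lesssim\sqrt{m/n}$ and $\|\ip u{\hat D_0-D_0}\|_2\lesssim(1+\beta_0)/\sqrt n$. By (\ref{eq:chi}) and the bound on $D_0$, we get $E|\ip u{R_0}|\lesssim\sqrt m/n$. The linear part is
\[
\hat A-A+\chi(\beta_0)(\hat D_0-D_0)+\chi'(\beta_0)(\hat\beta_0-\beta_0)D_0 .
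\]
Its last two terms vanish unless $\beta_0\le2$. By Lemma \ref{lem:stab}, it differs from $\hat P\Psi_0$ by $O(\tau)$ in each direction. Thus
\begin{equation}\label{eq:core}
E|\ip u{\hat M_0-M_0-\hat P\Psi_0}|\lesssim\tau .
\end{equation}
We also have
\[
\hat M_0-M_0=\hat A-A+\chi(\hat\beta_0)(\hat D_0-D_0)+\{\chi(\hat\beta_0)-\chi(\beta_0)\}D_0 .
\]
The last term has norm $\lesssim|\hat\beta_0-\beta_0|(1+\beta_0)/\sqrt m\lesssim|\hat\beta_0-\beta_0|$. Therefore $\|\hat M_0-M_0\|_2\lesssim\sqrt{m/n}$.

For $j\ge1$, we have exactly $\hat M_j-M_j=\hat P\Psi_j+R_j$. Here $\|\hat\beta_j-\beta_j\|_2^2\le2r_j^4\beta_j/n$ and $\|\hat D_j-D_j\|_2^2\le2r_j^{-2}\beta_j/n$. So (\ref{eq:shell}) and (\ref{eq:chi}) give $E\|R_j\|\lesssim r_j/n$. Bounding $\hat M_j$, $M_j$ and $\hat P\Psi_j$ separately gives $E\|R_j\|\lesssim r_j^{-3}$. Hence $R=\sum_{j\ge1}R_j$ satisfies
\[
E\|R\|\lesssim\sum_{j\ge1}\min(r_j/n,\,r_j^{-3})\lesssim n^{-3/4}.
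\]

We have shown that $\hat M-M=Y+R$, where $Y=\hat M_0-M_0+\sum_{j\ge1}\hat P\Psi_j$ satisfies $E\|Y\|^2\lesssim m/n$. This gives the bound in norm. By A1,
\[
\|F(\hat M)-F(M)-F'(M)Y\|\le L\|R\|+L\|Y\|^2,
\]
and the last term is absent when $F$ is linear. Applying (\ref{eq:core}) in the direction of $F'(M)^*v$ completes the proof.
\end{proof}

\subsection{Bernstein--von Mises Theorem}

Let $d_W$ be the Wasserstein distance of order one, and let $\mathcal L$ denote a law. We use the following form of the central limit theorem \cite{Goldstein}. If $Z_i$ are independent and centered, with total variance $\sigma^2>0$, then
\begin{equation}\label{eq:BE}
d_W\Big(\mathcal L\big(\textstyle\sum_iZ_i\big),N(0,\sigma^2)\Big)\le\sigma^{-2}\sum_iE|Z_i|^3 .
\end{equation}

\begin{Theorem}\label{thm:bvm}
Suppose that A1 and A2 hold and $m^2\le n$. Put $\varepsilon_n=L(m/\sqrt n+n^{-1/4})$. For \emph{every} distribution $P$ and every $v$, with $V=V(P,v)$,
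\begin{align}
d_W\Big(\mathcal L\big(\sqrt n\ip v{T(\Pn)-T(P)}\big),N(0,V)\Big)&\lesssim\varepsilon_n,\label{eq:clt}\\
E\,d_W\Big(\mathcal L\big(\sqrt n\ip v{T(P^*)-T(\Pn)}\mid\mathbb X_n\big),N(0,V)\Big)&\lesssim(1+a)\varepsilon_n .\label{eq:bvm}
\end{align}
For the exponential and smooth families of Lemma \ref{lem:models}, if $P=P_\theta$ then $T(P)=\theta$ and $V=v^\top I(\theta)^{-1}v$.
\end{Theorem}

\begin{proof}
Let $g=\sum_{j:r_j\le n^{1/4}}\ip v{F'(M(P))\Psi_j}$. The sum includes $j=0$. By Theorem \ref{thm:IF},
\[
Pg=0,\qquad\sup|g|\lesssim Ln^{1/4},\qquad P(\ip v{\tilde T_P}-g)^2\lesssim L^2n^{-1/2}.
\]
Thus $N(0,Pg^2)$ is within $O(\varepsilon_n)$ of $N(0,V)$. By Lemma \ref{lem:lin}, for $\hat P=\Pn$ or $P_W$,
\[
\sqrt n\,E|\ip v{T(\hat P)-T(P)}-\hat Pg|\lesssim\varepsilon_n .
\]
By (\ref{eq:BE}), the law of $\sqrt n\,\Pn g$ is within $\sup|g|/\sqrt n$ of $N(0,Pg^2)$. This proves (\ref{eq:clt}).

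Next we remove the prior term in (\ref{eq:DP}). Parts 1 and 2 of Theorem \ref{thm:IF} and (\ref{eq:shell}) give
\[
\|M(P^*)-M(P_W)\|\lesssim\xi\sqrt m+\sum_{j\ge1}\min(\xi r_j,r_j^{-3})\lesssim\xi\sqrt m+\xi^{3/4}.
\]
Since $E\xi\le a/n$, we have $\sqrt nE\|T(P^*)-T(P_W)\|\lesssim(1+a)\varepsilon_n$. It remains to study $\sqrt n(P_W-\Pn)g$.

Write $W_i=e_i/(n\bar e)$, where the $e_i$ are independent standard exponential variables with average $\bar e$. Then
\[
\sqrt n(P_W-\Pn)g=\frac1{\sqrt n}\sum_i(e_i-1)g(X_i)+\sqrt n(1-\bar e)P_Wg .
\]
The last term has mean absolute value $O(L/\sqrt n)$ by Cauchy--Schwarz. Given the data, (\ref{eq:BE}) puts the law of the first term within $O(\sup|g|/\sqrt n)$ of $N(0,\Pn g^2)$. Finally,
\[
E\big|(\Pn g^2)^{1/2}-(Pg^2)^{1/2}\big|\le\Big(\frac{Pg^4}{nPg^2}\Big)^{1/2}\le\frac{\sup|g|}{\sqrt n}.
\]
Cases with zero variance are immediate. This proves (\ref{eq:bvm}). The final statement follows from Theorem \ref{thm:IF} and Lemma \ref{lem:models}.
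\end{proof}

Suppose that $L$ and $a$ are bounded and $m^2/n\to0$. Equal-tailed credible intervals for $\ip v{T(P)}$ then have asymptotically nominal coverage, uniformly over all $(P,v)$ with $V(P,v)\ge c>0$. If each end is extended by $\eta/\sqrt n$, for any fixed $\eta>0$, the asymptotic coverage is at least nominal uniformly over all $(P,v)$. To see this, take any sequence $(P_n,v_n)$ and pass to a subsequence along which $V$ converges. If the limit is positive, the rescaled posterior quantiles converge to normal quantiles. If it is zero, both endpoints are within $o_p(n^{-1/2})$ of the target.

\section{Robustness Properties}

The next theorem shows that $T$ is stable in Hellinger distance, and that its posterior is stable under arbitrary changes to part of the data.

\begin{Theorem}\label{thm:rob}
Suppose that A1 and A2 hold.
\begin{itemize}
\item[1.] For all $P$ and $Q$, $\|T(P)-T(Q)\|\lesssim L\,h(P,Q)$.
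\item[2.] If two data sets differ in at most $\nu$ entries, their posteriors for $T$ are within Wasserstein distance $O(L\sqrt{\nu/n})$ on $\R^p$.
\item[3.] Let $m^2\le n$. Suppose that a sample is drawn from $P$, and that at most $\nu$ entries are then altered after inspecting it. The resulting posterior satisfies, for every $\theta$,
\[
E\|T(P^*)-\theta\|\lesssim L\Big\{h(P,P_\theta)+\sqrt{(m+a+\nu)/n}\Big\}.
\]
\end{itemize}
\end{Theorem}

\begin{proof}
Part 1: Let $f,g$ be densities of $P,Q$ with respect to a common measure, and let $P_t=(1-t)P+tQ$. By Cauchy--Schwarz, $(\sqrt f+\sqrt g)^2\le\{(1-t)f+tg\}/\{t(1-t)\}$. Part 2 of Theorem \ref{thm:IF} therefore gives
\[
\Big|\frac d{dt}\ip u{M_j(P_t)}\Big|\le\frac{h(P,Q)}{\sqrt{t(1-t)}}\,\big(P_t\ip u{\Psi_j}^2\big)^{1/2}.
\]
Integrate over $t$, and sum over $j$ using Part 1 of Theorem \ref{thm:IF}.

Part 2: Use the same $(W,\xi,Q)$ in (\ref{eq:DP}) for both data sets. The squared Hellinger distance between the two draws is at most twice the weight of the altered entries. Its mean is at most $2\nu/n$, and Part 1 applies.

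Part 3: Combine Parts 1 and 2, the bound $Eh(P^*,P_W)\le\sqrt{2a/n}$, and the bound in norm in Lemma \ref{lem:lin}.
\end{proof}

For the normal mean with $m=p$ and bounded $a$, the last bound is of order $h(P,P_\theta)+\sqrt{p/n}+\sqrt{\nu/n}$. The terms due to misspecification and contamination are free of the dimension.

\section{The Critical Dimension}

Throughout this section the family is $N(\theta,I_p)$, $\|\theta\|\le1$. We now let $T$ be \emph{any} measurable Fisher consistent map from distributions on $\R^p$ to $\R^p$. It may depend on $n$.

Call a random distribution $P^*$ a \emph{reweighting scheme} if
\[
P^*=\sum_{i=1}^nW_i\,\kappa(X_i,\cdot)+W_0Q .
\]
Here $\kappa$ is a Markov kernel, $(W_0,\dots,W_n)$ is a random probability vector, $Q$ is a random distribution, and $(W,Q)$ is independent of the data. The Dirichlet process posterior and $\Pn$ have $\kappa(x,\cdot)=\delta_x$. Kernel density estimates with deterministic bandwidth have $W_i=1/n$. The posterior and posterior mean under a Dirichlet histogram prior with deterministic bins are also of this form, with $\kappa(x,\cdot)$ a fixed distribution on the bin containing $x$. Thus Beran's estimator, MHB and BMH are all included. Define the worst-case error and bias
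\[
\rho=\sup_{P,v}E_P|\ip v{T(P^*)-T(P)}|,\qquad b=\sup_P\|E_PT(P^*)-T(P)\|\le\rho .
\]

Given a sequence of dimensions, functionals and schemes, we say that the \emph{uniform BvM property} holds if the left sides of (\ref{eq:clt}) and (\ref{eq:bvm}) tend to zero uniformly in $P$ and $v$. In this definition $T(\Pn)$ may be replaced by any centering statistic, and $V$ by any uniformly bounded numbers $V_n(P,v)$. Efficiency is not required.

\begin{Theorem}\label{thm:crit}
\begin{itemize}
\item[1.] There are Fisher consistent functionals and reweighting schemes with the uniform BvM property if and only if $p^2/n\to0$. In that case the Dirichlet process posterior of (\ref{eq:T}), with $m=p$ and bounded $a$, has the property and is efficient.
\item[2.] For every Fisher consistent functional and every reweighting scheme,
\[
\rho\gtrsim\min\{1,\ n^{-1/2}+p^{1/2}n^{-3/4}\}.
\]
For all $n$ and $p$, a suitable functional attains this order, both with $\Pn$ and with the Dirichlet process posterior for bounded $a$.
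\end{itemize}
\end{Theorem}

The lower bound comes from applying the scheme repeatedly to samples from its own output. If the bias is small, $T$ continues to respond to $\theta$ after many rounds. By then it depends on only a few of the original observations, and so it must be large. The following lemma shows that it cannot be large.

\begin{Lemma}\label{lem:basic}
Let $T$ be Fisher consistent, and let $\hat\theta$ be a possibly randomized estimator with values in $\R^p$. Suppose that $\sup_{P,v}E_P|\ip v{\hat\theta-T(P)}|\le\rho<\infty$ and $\sup_P\|E_P\hat\theta-T(P)\|\le b$. Then $\sup_P\|T(P)\|\le20\rho\sqrt n$, and in particular $\rho\ge1/(20\sqrt n)$. Moreover, for some $\theta$ in the unit ball,
\begin{equation}\label{eq:div}
E_\theta\Big\langle\hat\theta,\sum_{i=1}^n(X_i-\theta)\Big\rangle\ge p(1-b).
\end{equation}
\end{Lemma}

\begin{proof}
If $h(P,Q)\le1/(2\sqrt n)$, then $P^n$ and $Q^n$ are within $1/2$ in total variation. Integrating the triangle inequality against their common part gives $\|T(P)-T(Q)\|\le4\rho$. Any two square-root densities are joined by an arc of square-root densities of length at most $\pi/2$. This arc splits into at most $5\sqrt n$ such steps. Since $T(N(0,I_p))=0$, the first claim follows. The second follows by taking $\|\theta\|=1$.

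The function $\mu(\theta)=E_\theta\hat\theta$ is finite on $\R^p$, and hence smooth. The left side of (\ref{eq:div}) is its divergence. By the divergence theorem, the average of this over the unit ball is $p$ times the average of $\ip{\mu(\theta)}\theta$ over the unit sphere. The latter average is at least $1-b$.
\end{proof}

\begin{Lemma}\label{lem:chain}
For every Fisher consistent functional, every reweighting scheme, and every integer $1\le J\le n$,
\[
(1-b)\sqrt p\le40\rho\,n/\sqrt J+4b\sqrt{nJ}.
\]
\end{Lemma}

\begin{proof}
Assume that $\rho<\infty$, and fix the $\theta$ given by Lemma \ref{lem:basic} for $\hat\theta=T(P^*)$. Generation $1$ is a sample $X_1,\dots,X_n$ from $N(\theta,I_p)$. From generation $j$, form $P^{(j)}$ by the scheme, using a new copy of $(W,Q)$. Generation $j+1$ is a sample of size $n$ from $P^{(j)}$, drawn as follows. Each member independently selects an index $i$ with probability $W_i$. If $i\ge1$, its parent is member $i$ of generation $j$, and it is drawn from $\kappa$ at that parent. If $i=0$, it is drawn from $Q$ and has no parent.

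Generate all these draws from independent uniform variables. Let $\omega$ collect these variables and all the copies of $(W,Q)$, so that $\omega$ is independent of $\mathbb X_n$. Let $\mathcal A_j\subset\{1,\dots,n\}$ index the ancestors in generation $1$ of generation $j$, with $\mathcal A_1=\{1,\dots,n\}$. These sets decrease with $j$ and depend only on $\omega$. Given $\omega$, the distribution $P^{(j)}$ is a function of $(X_i)_{i\in\mathcal A_j}$.

We first show that
\begin{equation}\label{eq:anc}
E|\mathcal A_j|\le4n/j,\qquad1\le j\le n .
\end{equation}
By concavity and Bonferroni's inequality, the expected number of distinct parents of $N\le n$ given individuals is
\[
E\sum_{i=1}^n\{1-(1-W_i)^N\}\le n\{1-(1-1/n)^N\}\le N-\frac{N(N-1)}{3n}.
\]
Let $N_t$ be the number of ancestors of generation $j$ that lie $t$ generations earlier, and put $x_t=EN_t-1$. This sequence is nonincreasing. Selections in different generations are independent, so Jensen's inequality gives $x_{t+1}\le x_t-x_t^2/(3n)$ when $x_t>0$. Thus $1/x_{t+1}\ge1/x_t+1/(3n)$ as long as $x_{t+1}>0$. Since $x_0<n$, we obtain $x_{j-1}\le3n/j$, which proves (\ref{eq:anc}).

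Now put $Z_j=\sum_{i\in\mathcal A_j}(X_i-\theta)$ and $c_j=E\ip{T(P^{(j)})}{Z_j}$. By (\ref{eq:anc}), $E\|Z_j\|\le2\sqrt{pn/j}$. Given $\omega$, the difference $Z_j-Z_{j+1}$ is centered and independent of $P^{(j+1)}$. Therefore
\[
c_{j+1}-c_j=E\ip{T(P^{(j+1)})-T(P^{(j)})}{Z_j}.
\]
Condition on the entire history up to the formation of $P^{(j)}$. Then $Z_j$ is fixed, and the conditional mean of $T(P^{(j+1)})-T(P^{(j)})$ is the bias at $P^{(j)}$. Hence $|c_{j+1}-c_j|\le2b\sqrt{pn/j}$.

Lemma \ref{lem:basic} gives $c_1\ge p(1-b)$ and $c_J\le20\rho\sqrt n\,E\|Z_J\|$. Summing the increments,
\[
p(1-b)\le40\rho\,n\sqrt{p/J}+4b\sqrt{pnJ}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Part 1: Sufficiency follows from Theorem \ref{thm:bvm} and Lemma \ref{lem:models}(a) with $m=p$. Conversely, $d_W$ controls both means and mean absolute values. The uniform BvM property thus implies $\rho\le C/\sqrt n$ for some $C$ and all large $n$, and $b=o(n^{-1/2})$. Lemma \ref{lem:chain} with $J=\lceil\lambda\sqrt n\rceil$ gives
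\[
\limsup_{n\to\infty}\,p^{1/2}n^{-1/4}\le40C/\sqrt\lambda .
\]
Since $\lambda$ is arbitrary, $p^2/n\to0$.

Part 2: If $\rho\le1/2$, then Lemma \ref{lem:chain} with $J=\lceil\sqrt n\rceil$ and $b\le\rho$ gives $\sqrt p\lesssim\rho n^{3/4}$. Lemma \ref{lem:basic} gives $\rho\gtrsim n^{-1/2}$. This proves the lower bound.

For the upper bound, use (\ref{eq:T}) with $m=\lfloor\sqrt n\rfloor$. Then $L\lesssim1+p^{1/2}n^{-1/4}$, and Theorems \ref{thm:IF} and \ref{thm:bvm} give $\rho\lesssim(1+a)L/\sqrt n$. When $L>\sqrt n$, use instead the functional equal to $\theta$ on the family and to $0$ elsewhere, for which $\rho\le2$.
\end{proof}

We finally allow arbitrary estimators. The lower bound below is a finite-sample form of an observation of He and Simpson \cite{HS}: the influence function of a locally linear Fisher consistent functional must have norm of order at least $\sqrt p$.

\begin{Theorem}\label{thm:free}
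For $n\ge2$, with the infimum over Fisher consistent $T$ and all $\R^p$-valued estimators $\hat\theta$,
\[
\inf_{T,\hat\theta}\ \sup_{P,v}E_P|\ip v{\hat\theta-T(P)}|\asymp\min\{1,\ n^{-1/2}+p^{1/2}n^{-1}\}.
\]
If $p\le n$ and $T$ is (\ref{eq:T}) with $m=p$, then (\ref{eq:clt}) holds for every $P$ and $v$ with $F(M_n^U)$ in place of $T(\Pn)$ and $\sqrt{p/n}+n^{-1/4}$ in place of $\varepsilon_n$.
\end{Theorem}

\begin{proof}
For the upper bound, take $m=n$ and $\hat\theta=F(M_n^U)$. Then $L\lesssim1+\sqrt{p/n}$, and Lemma \ref{lem:lin} bounds the error by $O(L/\sqrt n)$. The bounded functional from the preceding proof handles the case $L>\sqrt n$. For the last statement, repeat the proof of (\ref{eq:clt}) using the second half of Lemma \ref{lem:lin}. Always include $j=0$ in $g$, so that $\sup|g|\lesssim\sqrt p+n^{1/4}$.

For the lower bound, let $\rho$ be the worst-case error and take $\theta$ from Lemma \ref{lem:basic}, with $b=\rho$. Let $\mu_x$ be the mean of $\hat\theta$ when a uniformly chosen entry of a sample from $P_\theta$ is replaced by $x$. Put $Q=(1-1/n)P_\theta+\delta_x/n$. A sample from $Q$ has no contaminated entry with probability at least $1/4$, and exactly one with probability at least $1/4$. Hence, for every $v$,
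\[
|\ip v{E_\theta\hat\theta-T(Q)}|+|\ip v{\mu_x-T(Q)}|\le4\rho ,
\]
so that $\|\mu_x-E_\theta\hat\theta\|\le4\rho$ for all $x$. By (\ref{eq:div}),
\[
p(1-\rho)\le nE_\theta\ip{\mu_{X_1}-E_\theta\hat\theta}{X_1-\theta}\le4n\rho\sqrt p .
\]
Together with $\rho\gtrsim n^{-1/2}$, this completes the proof.
\end{proof}

\section{Discussion}

We have shown that transforming a nonparametric posterior through a Hellinger projection can give inference that is efficient, robust, and calibrated uniformly over all distributions. For a normal mean, reweighting schemes achieve this exactly when $p^2/n\to0$. When $\sqrt n\ll p\ll n$, an efficient and uniformly asymptotically normal estimator still exists, but no reweighting scheme attains the rate $n^{-1/2}$ uniformly, whatever the functional.

When the family is wrong, the credible intervals cover $T(P)$, and Theorem \ref{thm:rob} bounds the distance from $T(P)$ to $\theta$. That bound has the optimal order on Hellinger neighborhoods. For a fraction $\epsilon$ of gross errors it gives $\sqrt\epsilon$, whereas estimators designed for normal data can attain order $\epsilon$ \cite{DK}. We have assumed a bounded parameter set, as in \cite{Beran,WH}. The proof of Lemma \ref{lem:basic} shows that this cannot be avoided when uniformity over all $P$ is required.

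The lower bounds concern mean absolute error and Wasserstein convergence, and the proof of Theorem \ref{thm:crit} uses distributions far from the family. Three questions remain open: whether the threshold persists under weak convergence alone, whether it persists for priors that learn their smoothing from the data, such as Dirichlet process mixtures, and whether uniform calibration is compatible with gross-error bias close to $\epsilon$.

\end{document}
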